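\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks[3]

\begin{document}
\title{Asynchronous Revision and Approximate Conditional Equilibria in $N$-Player Exploratory Games under a One-Sided Spectral Condition}
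\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each player in an exploratory stochastic differential game responds to the realized actions of the others, the Gibbs responses are usually not the full conditionals of any joint law. We study how well they are realized when the players revise one at a time. Actions lie in a compact space, and the defect of a joint law is the sum over players of the expected conditional Kullback--Leibler errors. Let $\cG$ be the sum of the squared compatibility gaps, $\theta$ the upper spectral bound of the symmetric part of the entropy-scaled interaction, and $s$ an $\ell^2$ bound on the interactions of one player. If $\rho=1-\theta-900s^2>0$, revision reduces any finite defect at rate $\rho$ to at most $16\cG/\rho$. The operator norm of the interaction may be arbitrarily large. For bilinear games with bounded operator norm, under a nondegeneracy condition, every joint law has defect at least a constant times $\cG$. A binary two-population game shows that no choice of joint law avoids the factor $1/(1-\theta)$, and that for $\theta>1$ revision can leave a defect of order $N$ while $\cG$ stays bounded. For regular responses and uncontrolled nondegenerate volatility, the upper bound holds along the state process, with an additional error per player that is inversely proportional to the revision rate.
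\end{abstract}

\section{Introduction}\label{sec:intro}

In exploratory stochastic control, an entropy bonus turns the optimal feedback into a Gibbs density \cite{WZZ20}, whose logarithm can be learned from martingale conditions \cite{JZ23}. Liu \cite{Liu26} recently proposed an $N$-player version in which every player conditions on the actions that the others are currently using. This produces one conditional density for each player. A joint law having these full conditionals is called a time-local conditional equilibrium. It exists only when the entropy-scaled Hamiltonians form a potential game in the sense of \cite{MS96}, and an arbitrarily small change in one exploration weight can destroy that property.

The scope of the model therefore depends on what can be said about incompatible responses. If all cross-partial gaps are at most $\varepsilon$ and $N\varepsilon$ is small, the construction in \cite[Section~4.5]{Liu26} gives a joint law with conditional Kullback--Leibler error $O(N^2\varepsilon^2)$ for each player. Two questions remain. The first is the true size of the error in a large game, since at the mean-field scale $\varepsilon\asymp1/N$ this bound does not tend to zero. The second is how the players could arrive at such a law. The construction uses all $N$ Hamiltonians and a device that draws the whole action profile, whereas a player knows only its own response.

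There is a natural procedure that needs no such device: the players take turns, in random order, redrawing their own actions from their responses. In game theory this is logit revision \cite{Blume93}, and in statistics it is pseudo-Gibbs sampling \cite{HCMRK00}. For compatible responses it converges to the equilibrium. Otherwise it is not reversible and its invariant law has no useful formula. Exact and approximate compatibility are classical subjects \cite{AP89,AG98}, and conditional divergences have been used to study pseudo-Gibbs sampling \cite{TA21}. Logit revision near a potential game was treated by perturbation in \cite{COP13}, with constants that depend on the size of the game. Our aim is an estimate that is uniform in the number of players.

We measure a joint law by its \emph{defect}, the sum over players of the expected divergence between its conditionals and the responses. The interaction between players has a symmetric part and an antisymmetric part, the latter being the compatibility gap. The main result, Theorem~\ref{thm:main}, gives the two parts separate roles. Let $\theta$ be the upper spectral bound of the symmetric part, $\cG$ the sum of the squared gaps, and $s$ an $\ell^2$ bound on the interactions of one player. For continuous Hamiltonians on a compact action space, if $\rho=1-\theta-900s^2>0$, then the law $\nu_t$ of the revision process satisfies
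\[
\cD(\nu_t)\le e^{-\rho t}\cD(\nu_0)+\frac{16\,\cG}{\rho},
\]
where $\cD$ is the defect and each player revises at rate one. The Hamiltonians need not be sums of pair interactions. The antisymmetric part and the negative spectrum may have operator norm of order $\sqrt N$. The stationary error per player is $O(N\varepsilon^2/\rho)$, which tends to zero at the mean-field scale. This error is an average over the opponents' actions, whereas the bound in \cite{Liu26} is uniform in them and needs no spectral condition. A second version of our theorem requires only $\theta<1$, with the sum of all squared interactions in place of $\cG$.

We complement the estimate by lower bounds. For bilinear games with bounded operator norm, under a nondegeneracy condition, every joint law has defect at least a constant times $\cG$ (Theorem~\ref{thm:lower}). Where both theorems apply, no central designer improves on asynchronous revision by more than a constant multiple of $1/\rho$. In a binary two-population game with $s\to0$, the factor $1/(1-\theta)$ is necessary for every joint law, and for $\theta>1$ the defect of the invariant law can be of order $N$ although $\cG$ is bounded (Theorem~\ref{thm:sharp}).

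We then let the state move. For regular responses and uncontrolled nondegenerate volatility, revision at rate $\lambda$ obeys the same estimate conditionally on the current state, with an additional error $O(1/\lambda)$ per player (Theorem~\ref{thm:dynamic}). For a class of network games we verify the hypotheses from the coefficients, at exploration weights above a level that does not depend on $N$.

The method has two sources. The defect is an $N$-player analogue of the Lyapunov function used by Hofbauer and Sandholm \cite{HS07} for the deterministic mean dynamics of stable population games. Here it is evaluated on joint laws, so the correlations between players have to be controlled. We do this by conditioning on all but two players, as in the Bochner method for reversible chains \cite{CDP09} and in particular in Wang's two-spin estimate \cite{Wang26}. For Gibbs measures, the defect is the quantity in approximate tensorization of entropy \cite{CMT15}, and spectral conditions for rapid mixing appear in \cite{EKZ22,AJKPV23,MiS25,Wang26}. Wang also reports a one-sided spectral gap criterion of Guo and Zhang for Ising models \cite[Remark~1.4]{Wang26}. All of those results begin with a joint law. The new ingredient here is Lemma~\ref{lem:two}, an entropy inequality for two conditional densities that need not have one.

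Section~\ref{sec:prelim} collects notation, and Section~\ref{sec:problem} defines the responses, the defect and the interaction parameters. Section~\ref{sec:dissipation} proves the main estimate. Section~\ref{sec:optimality} contains the lower bounds, Section~\ref{sec:state} treats the moving state, and Section~\ref{sec:concluding} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

There are $N\ge2$ players. The action space $U$ is a compact metric space with a reference probability measure $m$ of full support. The main examples are an interval with normalized Lebesgue measure and a finite set. A density with respect to $m$ is identified with the measure it defines. For $u\in U^N$, we obtain $u^{-i}$ by deleting coordinate $i$, and $u^{-ik}$ by deleting coordinates $i$ and $k$. Sums over $i\ne k$ run over ordered pairs unless one index has been fixed. The operator and Frobenius norms of a matrix are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$.

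Let $\cM_0$ be the space of finite signed measures on $U$ with total mass zero, with norm $\|\alpha\|=|\alpha|(U)$. For a continuous function $F$ on $U^2$ and $\alpha,\alpha'\in\cM_0$, put
\[
F[\alpha,\alpha']=\iint F(x,y)\,\alpha(dx)\alpha'(dy),\qquad
|F|_\square=\sup_{\|\alpha\|,\|\alpha'\|\le1}|F[\alpha,\alpha']|.
\]
Adding a function of one variable to $F$ does not change this bilinear form. An element of $\cM_0$ of norm one is a mixture of measures $\frac12(\delta_x-\delta_{x'})$, so
\[
|F|_\square=\tfrac14\sup_{x,x',y,y'}|F(x,y)-F(x',y)-F(x,y')+F(x',y')|.
\]
For $F$ on $U^N$ and $i\ne k$, we write $F_{ik}(u)$ for $F$ viewed as a function of the $i$th and $k$th coordinates, in that order, with the others held at $u^{-ik}$.

We use the chain rule, joint convexity and joint lower semicontinuity of $\KL$. We also use the inequalities
\begin{equation}\label{eq:pinsker}
\|p-q\|^2\le2\KL(p\|q),\qquad \int(\sqrt{dp}-\sqrt{dq})^2\le\KL(p\|q)
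\end{equation}
for probability measures $p,q$. If $p_t=(1-t)p+tq$ with $0<t<1$, then
\[
(1-t)\KL(p\|q)=\KL(p_t\|q)+(1-t)\KL(p\|p_t)+t\KL(q\|p_t).
\]
Applying \eqref{eq:pinsker} to the last two terms gives
\begin{equation}\label{eq:strong}
\KL(p_t\|q)\le(1-t)\KL(p\|q)-\tfrac12t(1-t)\|p-q\|^2.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\subsection{Frozen Assessment and Gibbs Responses}

We recall the response model of \cite{Liu26}. The state in $\R^d$ satisfies
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad 0\le t\le T.
\]
Player $i$ has running reward $f^i(t,x,u^i)$, terminal reward $g^i$, discount rate $\beta^i\ge0$ and exploration weight $\gamma^i>0$. Its assessment $v^i(t,x;u^{-i})$ is the value of the exploratory control problem in which the opponents keep the actions $u^{-i}$ until time $T$. When it is classical, it solves
\begin{gather}
\partial_tv^i-\beta^iv^i+\gamma^i\log\int_Ue^{H^i/\gamma^i}m(du^i)=0,\qquad v^i(T,\cdot\,;u^{-i})=g^i,\label{eq:hjb}\\
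H^i(t,x,u)=b\cdot\partial_xv^i+\tfrac12\operatorname{tr}(\sigma\sigma^\intercal\partial_x^2v^i)+f^i.\nonumber
\end{gather}
The Gibbs response of player $i$ is the conditional density
\begin{equation}\label{eq:response}
\pi^i(u^i\mid u^{-i})=e^{\ell^i(u)},\qquad
\ell^i=\frac{H^i}{\gamma^i}-\log\int_Ue^{H^i/\gamma^i}m(du^i).
\end{equation}

Until Section~\ref{sec:state} we fix $(t,x)$ and suppress it. We assume only that each $H^i$ is continuous on $U^N$. The results therefore apply equally to other assessments and to learned $q$-functions.

\subsection{Conditional Defect and Asynchronous Revision}

Let $K_i$ be the Markov kernel on $U^N$ that keeps $u^{-i}$ and redraws $u^i$ from $\pi^i(\cdot\mid u^{-i})$. For a probability measure $\nu$ on $U^N$, let $\nu^i(\cdot\mid u^{-i})$ denote its $i$th full conditional.

\begin{definition}\label{def:defect}
The \emph{defect} of $\nu$ is $\cD(\nu)=\sum_i\cD_i(\nu)$, where
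\[
\cD_i(\nu)=\E_\nu\KL\big(\nu^i(\cdot\mid u^{-i})\,\|\,\pi^i(\cdot\mid u^{-i})\big)=\KL(\nu\|\nu K_i).
\]
\end{definition}

The defect vanishes exactly when $\nu$ is a time-local conditional equilibrium. By the entropy variational formula, $\gamma^i\cD_i(\nu)$ is the expected gain in the time-local regularized objective when player $i$ replaces $\nu^i$ by its best response. The second expression for $\cD_i$ shows that it is convex, and lower semicontinuous in total variation. We also write
\[
e_i(u)=\nu^i(\cdot\mid u^{-i})-\pi^i(\cdot\mid u^{-i})\in\cM_0,\qquad
\cE_i=\E_\nu\|e_i\|^2,\qquad \cE=\sum_i\cE_i.
\]
Thus $\cE_i\le\min\{2\cD_i(\nu),4\}$.

\emph{Asynchronous revision} is the Markov process with generator $L=\sum_i(K_i-I)$. Each player redraws its action at the times of its own rate-one Poisson clock. The $\ell^i$ are bounded, so the kernel $e^L\ge e^{-N}K_1\cdots K_N/N!$ dominates a positive multiple of $m^{\otimes N}$. By Doeblin's theorem there is a unique invariant law $\mu$, and $\nu e^{tL}\to\mu$ in total variation for every $\nu$.

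\subsection{Interaction Parameters}

For $i\ne k$, define the strength and the compatibility gap of the pair by
\[
c_{ik}(u)=\max\{|\ell^i_{ik}(u)|_\square,|\ell^k_{ik}(u)|_\square\},\qquad
\Delta_{ik}(u)=|\ell^i_{ik}(u)-\ell^k_{ik}(u)|_\square.
\]
Both are symmetric in $(i,k)$, and $\Delta_{ik}\le2c_{ik}$. The normalizing term in \eqref{eq:response} does not contribute, so $\ell^i$ may be replaced here by $H^i/\gamma^i$. Set
\[
s^2=\sup_u\max_i\sum_{k:\,k\ne i}c_{ik}(u)^2,\qquad
\cG=\sup_u\sum_{i\ne k}\Delta_{ik}(u)^2,\qquad
\cC=\sup_u\sum_{i\ne k}c_{ik}(u)^2.
\]
Finally, let $\theta\ge0$ be the least number such that
\begin{equation}\label{eq:theta}
\sum_{i\ne k}\ell^k_{ik}(u)[\alpha_i,\alpha_k]\le\theta\sum_i\|\alpha_i\|^2
\qquad\text{for all }u\in U^N,\ \alpha_1,\ldots,\alpha_N\in\cM_0.
\end{equation}
Each unordered pair contributes $(\ell^i+\ell^k)_{ik}(u)[\alpha_i,\alpha_k]$ to the left side. Thus $\theta$ depends on the sums $\ell^i+\ell^k$, while $\cG$ depends on the differences $\ell^i-\ell^k$.

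The parameters are explicit for \emph{bilinear games}. In these games $\{-1,1\}\subset U\subset[-1,1]$ and
\begin{equation}\label{eq:bilinear}
\pi^i(a\mid u^{-i})\propto e^{ah_i(u)},\qquad h(u)=Ju+h^0,
\end{equation}
where $J$ is any real matrix with zero diagonal and $h^0\in\R^N$. Then
\[
\theta=\lambda_{\max}\Big(\frac{J+J^\intercal}2\Big),\qquad
c_{ik}=\max\{|J_{ik}|,|J_{ki}|\},\qquad \cG=\|J-J^\intercal\|_F^2.
\]
Every bilinear game arises from \eqref{eq:hjb}. Take $d=N$, $\sigma=I$, $b^i=u^ih_i(u)$, $f^i=0$, $g^i=x^i$, $\beta^i=0$ and $\gamma^i=1$. Then $v^i-x^i$ does not depend on $x$, and $H^i=u^ih_i(u)$.

Our upper bounds hold under either of two hypotheses, which we record together.

\begin{assumption}\label{ass:main}
The numbers $\rho\in(0,1]$ and $\cR\ge0$ satisfy one of the following.
\begin{enumerate}
\item[(a)] $\theta+900s^2\le1-\rho$ and $\cR\ge16\,\cG$.
\item[(b)] $\theta\le1-\rho$ and $\cR\ge1700\,\cC$.
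\end{enumerate}
\end{assumption}

Case (a) gives an error that vanishes for compatible responses. Case (b) places no restriction on $s$. We have not optimized the numerical constants.

\section{Dissipation of the Conditional Defect}\label{sec:dissipation}

A revision by player $i$ removes its own defect and disturbs the conditionals of all other players. We show that the total disturbance is the quadratic form in \eqref{eq:theta}, evaluated at $(e_1,\ldots,e_N)$, up to errors that are quadratic in the pair strengths and gaps.

\subsection{A Two-Player Estimate}

In this subsection there are two players, with actions $x,y\in U$ and positive continuous responses $p(x\mid y)$ and $q(y\mid x)$. Regard $\log p$ and $\log q$ as functions of $(x,y)$, and put
\[
c=\max\{|\log p|_\square,|\log q|_\square\},\qquad \Delta=|\log p-\log q|_\square.
\]
The measure $e_1$ depends only on $y$, and $e_2$ depends only on $x$.

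\begin{lemma}\label{lem:two}
Let $\nu$ be a probability measure on $U^2$ with $\cD_2(\nu)<\infty$, and set
\[
\Xi=\cD_2(\nu K_1)-\cD_2(\nu)-\E_\nu(\log q)[e_1(y),e_2(x)].
\]
If $c\le1/30$, then
\begin{equation}\label{eq:two}
\Xi\le16\Delta^2+200c^2(\cE_1+\cE_2).
\end{equation}
For every $c$, one has $\Xi\le1700c^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} Let $\nu_1,\nu_2$ be the laws of $x,y$ under $\nu$, and define
\begin{gather*}
\bar p(x)=\int p(x\mid y)\nu_2(dy),\qquad \bar q(y)=\int q(y\mid x)\nu_1(dx),\\
P(x,y)=\frac{p(x\mid y)}{\bar p(x)},\qquad Q(x,y)=\frac{q(y\mid x)}{\bar q(y)},\qquad \Lambda=\log\frac QP.
\end{gather*}
Then $|\Lambda|_\square=\Delta$. For every value of the free variable,
\begin{equation}\label{eq:normal}
\int P\,\nu_2(dy)=\int P\,\bar p(dx)=\int Q\,\nu_1(dx)=\int Q\,\bar q(dy)=1.
\end{equation}
The function $x\mapsto\log p(x\mid y)-\log p(x\mid y')$ has oscillation at most $4c$. It is the logarithm of a ratio of probability densities, so it is neither everywhere positive nor everywhere negative. Its absolute value is therefore at most $4c$. The same holds for $q$, and averaging gives
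\begin{equation}\label{eq:PQ}
|\log P|\le4c,\qquad |\log Q|\le4c.
\end{equation}

We have
\[
\nu K_2=Q\cdot(\nu_1\otimes\bar q),\qquad
\nu K_1=P\cdot(\bar p\otimes\nu_2),\qquad
\nu K_1K_2=Q\cdot(\bar p\otimes\bar q).
\]
By \eqref{eq:normal}, $P\cdot(\nu_1\otimes\nu_2)$ is a probability measure. Put $G=\KL(\nu\|P\cdot(\nu_1\otimes\nu_2))\ge0$. The chain rule gives
\begin{align*}
\cD_2(\nu)&=G+\KL(\nu_2\|\bar q)-\int\Lambda\,d\nu,\\
\cD_2(\nu K_1)&=\KL(\nu_2\|\bar q)-\int\Lambda\,d(\nu K_1).
\end{align*}
All terms are finite, since $\cD_2(\nu)<\infty$ and $\Lambda$ is bounded. Subtracting,
\begin{equation}\label{eq:identity}
\cD_2(\nu K_1)-\cD_2(\nu)=-G+\int\nu_2(dy)\int\Lambda(x,y)\,e_1(y)(dx).
\end{equation}
Since $|\Lambda|\le8c$ and $\|e_1\|,\|e_2\|\le2$, it follows that $\Xi\le16c+4c$. For $c>1/30$ this is at most $600c^2$. For $c\le1/30$ the bound $1700c^2$ will follow from \eqref{eq:two}, because $\Delta\le2c$ and $\cE_1,\cE_2\le4$.

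From now on let $c\le1/30$ and $\varepsilon=e^{4c}-1$. By convexity and $e^{2/15}<8/7$, we have $\varepsilon\le30c/7\le1/7$. By \eqref{eq:PQ}, $|P-1|$ and $|Q-1|$ are at most $\varepsilon$. Put
\[
\bar e_1=\E_\nu e_1=\nu_1-\bar p,\qquad \bar e_2=\E_\nu e_2=\nu_2-\bar q,\qquad a_j=\|\bar e_j\|\le\sqrt{\cE_j},
\]
and let $\tilde e(y)=e_1(y)-\bar e_1$ and $Z=(\E_\nu\|\tilde e(y)\|^2)^{1/2}$.

\emph{Step 2: the fluctuating part of $e_1$.} Since $G<\infty$, we can write $\nu=r\cdot(\nu_1\otimes\nu_2)$. Then
\[
\tilde e(y)=(r-P)(\cdot,y)\,\nu_1+(P(\cdot,y)-1)\,\bar e_1.
\]
For $\nu_2$-almost every $y$, the Cauchy--Schwarz inequality gives
\[
\Big(\int|r-P|\,d\nu_1\Big)^2\le2\int(r+P)\,d\nu_1\int(\sqrt r-\sqrt P)^2d\nu_1\le5\int(\sqrt r-\sqrt P)^2d\nu_1.
\]
Integrating in $y$ and using \eqref{eq:pinsker}, we obtain
\begin{equation}\label{eq:Z}
Z\le\sqrt{5G}+\varepsilon a_1.
\end{equation}
Because $\tilde e$ has mean zero, its contribution to \eqref{eq:identity} equals
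\begin{equation}\label{eq:fluct}
\int\Lambda[\tilde e(y),\delta_y-\nu_2]\,\nu_2(dy)\le2\Delta Z.
\end{equation}
Also $\E_\nu(\log q)[\bar e_1,e_2(x)]=(\log q)[\bar e_1,\bar e_2]$, and hence
\begin{equation}\label{eq:bil}
(\log q)[\bar e_1,\bar e_2]-\E_\nu(\log q)[e_1,e_2]=-\E_\nu(\log q)[\tilde e,e_2]\le cZ\sqrt{\cE_2}.
\end{equation}

\emph{Step 3: a sharper bound for $\Lambda$.} The mean value theorem gives $|Q-P-\Lambda|\le\varepsilon\|\Lambda\|_\infty$. By \eqref{eq:normal},
\[
\int(Q-P)\,\nu_2(dy)=\int(Q-1)\,\bar e_2(dy),\qquad
\int(Q-P)\,\nu_1(dx)=-\int(P-1)\,\bar e_1(dx).
\]
Consequently, for all $x$ and $y$,
\[
\Big|\int\Lambda(x,\cdot)\,d\nu_2\Big|\le\varepsilon(a_2+\|\Lambda\|_\infty),\qquad
\Big|\int\Lambda(\cdot,y)\,d\nu_1\Big|\le\varepsilon(a_1+\|\Lambda\|_\infty).
\]
The first bound also holds for $\iint\Lambda\,d\nu_1d\nu_2$. Expanding the inequality $|\Lambda[\delta_x-\nu_1,\delta_y-\nu_2]|\le4\Delta$ now gives $\|\Lambda\|_\infty\le4\Delta+\varepsilon(a_1+2a_2+3\|\Lambda\|_\infty)$. Since $3\varepsilon\le1/2$,
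\begin{equation}\label{eq:Lambda}
\|\Lambda\|_\infty\le8\Delta+2\varepsilon a_1+4\varepsilon a_2.
\end{equation}

\emph{Step 4: the mean part of $e_1$.} Let $\varphi(t)=e^t-1-t$. Using $\nu_2=\bar q+\bar e_2$ and \eqref{eq:normal}, the contribution of $\bar e_1$ to \eqref{eq:identity} is
\begin{equation}\label{eq:mean}
\iint\Lambda\,d\bar e_1\,d\nu_2=(\log q)[\bar e_1,\bar e_2]+\int S\,d\bar e_1,
\end{equation}
where
\begin{align*}
S(x)&=\int\log Q\,\bar q(dy)-\int\log P\,\nu_2(dy)\\
&=\int\varphi(\log P)\,\bar e_2(dy)+\int\big(\varphi(\log P)-\varphi(\log Q)\big)\,\bar q(dy).
\end{align*}
On $[-4c,4c]$ one has $0\le\varphi\le\varepsilon^2/2$ and $|\varphi'|\le\varepsilon$. Thus $|S|\le\frac12\varepsilon^2a_2+\varepsilon\|\Lambda\|_\infty$, and \eqref{eq:Lambda} yields
\begin{equation}\label{eq:S}
\int S\,d\bar e_1\le8\varepsilon\Delta a_1+2\varepsilon^2a_1^2+\tfrac92\varepsilon^2a_1a_2
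\le4\Delta^2+\tfrac{33}4\varepsilon^2a_1^2+\tfrac94\varepsilon^2a_2^2.
\end{equation}

\emph{Step 5: conclusion.} Put $w=2\Delta+c\sqrt{\cE_2}$. Combining \eqref{eq:identity}, \eqref{eq:fluct}, \eqref{eq:bil} and \eqref{eq:mean} gives $\Xi\le-G+wZ+\int S\,d\bar e_1$. By \eqref{eq:Z},
\[
-G+wZ\le\tfrac54w^2+w\varepsilon a_1\le\tfrac32w^2+\varepsilon^2a_1^2\le12\Delta^2+3c^2\cE_2+\varepsilon^2a_1^2.
\]
Adding \eqref{eq:S}, we find
\[
\Xi\le16\Delta^2+\tfrac{37}4\varepsilon^2\cE_1+\big(\tfrac94\varepsilon^2+3c^2\big)\cE_2.
\]
Since $\varepsilon^2\le19c^2$, this proves \eqref{eq:two}.
\end{proof}

\subsection{Approximate Joint Realization}

The leading term in Lemma~\ref{lem:two} involves the full conditional errors $e_i(u)$, which do not depend on the pair under consideration. The leading terms can therefore be summed with their signs.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:main} holds, and let $\cD(\nu)<\infty$.
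\begin{enumerate}
\item For $0<\eta\le\min\{\rho/2,1/(2N)\}$,
\begin{equation}\label{eq:step}
\cD\big(\nu(I+\eta L)\big)\le(1-\rho\eta)\cD(\nu)+\eta\cR.
\end{equation}
\item For all $t\ge0$, one has $\cD(\nu e^{tL})\le e^{-\rho t}\cD(\nu)+\cR/\rho$.
\item The invariant law satisfies $\cD(\mu)\le\cR/\rho$.
\end{enumerate}
In particular, each of the bounds
\[
\cD(\mu)\le\frac{16\,\cG}{1-\theta-900s^2},\qquad \cD(\mu)\le\frac{1700\,\cC}{1-\theta}
\]
holds whenever its denominator is positive.
\end{theorem}

\begin{proof}
Fix $i\ne k$. Neither $K_i$ nor $K_k$ changes $u^{-ik}$. By the chain rule, $\cD_k(\nu)$ and $\cD_k(\nu K_i)$ are therefore averages over $u^{-ik}$ of the corresponding two-player quantities for the conditional law of $(u^i,u^k)$. The conditional errors of that law are $e_i(u)$ and $e_k(u)$. In case (a) we have $c_{ik}\le s\le1/30$, so Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:pair}
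\cD_k(\nu K_i)-\cD_k(\nu)\le\E_\nu\Big[\ell^k_{ik}(u)[e_i,e_k]+16\Delta_{ik}^2+200c_{ik}^2\big(\|e_i\|^2+\|e_k\|^2\big)\Big].
\end{equation}
Sum over ordered pairs and apply \eqref{eq:theta} inside the expectation, with $\alpha_i=e_i(u)$. The sum is at most $(\theta+400s^2)\cE+16\cG$. In case (b), the last assertion of the lemma bounds the same sum by $\theta\cE+1700\cC$. In either case,
\begin{equation}\label{eq:off}
\sum_{i\ne k}\big(\cD_k(\nu K_i)-\cD_k(\nu)\big)\le(1-\rho)\cE+\cR.
\end{equation}

Now fix $k$ and put $\eta'=\eta/(1-(N-1)\eta)\le2\eta$. We have the convex decomposition
\[
\nu(I+\eta L)=\eta\sum_{i:\,i\ne k}\nu K_i+(1-(N-1)\eta)\big((1-\eta')\nu+\eta'\nu K_k\big).
\]
The last measure in parentheses has the same law of $u^{-k}$ as $\nu$, and its $k$th conditional is $(1-\eta')\nu^k+\eta'\pi^k$. Convexity of $\cD_k$ and \eqref{eq:strong} imply
\begin{equation}\label{eq:single}
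\frac{\cD_k(\nu(I+\eta L))-\cD_k(\nu)}{\eta}\le\sum_{i:\,i\ne k}\big(\cD_k(\nu K_i)-\cD_k(\nu)\big)-\cD_k(\nu)-\big(\tfrac12-\eta\big)\cE_k.
\end{equation}
Sum over $k$ and use \eqref{eq:off}. Since $\cD(\nu)\ge\rho\cD(\nu)+\frac12(1-\rho)\cE$, the sum of the right sides is at most
\[
\cR-\rho\cD(\nu)-\big(\tfrac\rho2-\eta\big)\cE\le\cR-\rho\cD(\nu).
\]
This proves (1).

For (2), iterate \eqref{eq:step} with $\eta=t/n$. The operator $L$ is bounded, so $\nu(I+tL/n)^n\to\nu e^{tL}$ in total variation, and lower semicontinuity applies. For (3), take $\nu=m^{\otimes N}$, whose defect is at most $\sum_i\|\ell^i\|_\infty$, and let $t\to\infty$.
\end{proof}

If $\rho$ is bounded below and the $\ell^i$ are bounded polynomially in $N$, then starting from $m^{\otimes N}$ the transient term falls below any fixed negative power of $N$ after $O(\log N)$ revisions per player. The same argument controls the players individually.

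\begin{corollary}\label{cor:individual}
Under Assumption~\ref{ass:main}(a), every player $k$ satisfies
\[
\cD_k(\mu)\le16\sup_u\sum_{i:\,i\ne k}\Delta_{ik}(u)^2+402s^2\,\cD(\mu).
\]
\end{corollary}

\begin{proof}
For $\nu=\mu$ the left side of \eqref{eq:single} vanishes. Let $\eta\to0$ and use \eqref{eq:pair}, together with
\[
\sum_{i:\,i\ne k}c_{ik}\|e_i\|\|e_k\|\le\tfrac14\|e_k\|^2+s^2\sum_i\|e_i\|^2.
\]
This gives
\[
\cD_k(\mu)+\tfrac12\cE_k\le16\sup_u\sum_{i:\,i\ne k}\Delta_{ik}^2+\big(\tfrac14+200s^2\big)\cE_k+201s^2\cE.
\]
The claim follows from $200s^2\le1/4$ and $\cE\le2\cD(\mu)$.
\end{proof}

\begin{remark}\label{rmk:comparison}
Let $U=[-1,1]$, let the $H^i$ be twice continuously differentiable, and suppose that $|\partial_{u^i}\partial_{u^k}(H^i/\gamma^i-H^k/\gamma^k)|\le\varepsilon$ for $i\ne k$. Integration over rectangles gives $\Delta_{ik}\le\varepsilon$. In case (a), therefore,
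\[
\frac1N\cD(\mu)\le\frac{16(N-1)\varepsilon^2}{\rho}.
\]
If also $s^2=O(1/N)$, Corollary~\ref{cor:individual} gives this order for every player. For comparison, the uniform bound in \cite[Section~4.5]{Liu26} is $256(N-1)^2\varepsilon^2$, under the condition $8(N-1)\varepsilon\le1$.
\end{remark}

\subsection{Monotone Games}

When $\theta$ is small, a law with small defect is also close to an equilibrium in independent policies. A \emph{logit equilibrium} of the Hamiltonian game at $(t,x)$ is a product $p=\bigotimes_ip_i$ with
\[
p_i(a)\propto\exp\int\ell^i(a,w^{-i})\,p(dw);
\]
see \cite{MP95}. One exists by Schauder's fixed point theorem.

\begin{proposition}\label{prop:nash}
For every logit equilibrium $p$ and every law $\nu$, one has $\KL(\nu\|p)\le\cD(\nu)+4\theta N$.
\end{proposition}

\begin{proof}
Fix $u$, and put $\alpha_i=\delta_{u^i}-p_i$ and $p^r=\bigotimes_i(p_i+r\alpha_i)$ for $0\le r\le1$. By \eqref{eq:theta},
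\[
\frac d{dr}\sum_k\iint\ell^k(a,w^{-k})\,\alpha_k(da)\,p^r(dw)=\int\sum_{i\ne k}\ell^k_{ik}(w)[\alpha_i,\alpha_k]\,p^r(dw)\le4\theta N.
\]
Integrating in $r$ and using the definition of $p$ gives
\[
\sum_k\Big(\log\frac{\pi^k(u^k\mid u^{-k})}{p_k(u^k)}+\KL\big(p_k\|\pi^k(\cdot\mid u^{-k})\big)\Big)\le4\theta N.
\]
Drop the nonnegative divergences and integrate against $\nu$. We obtain $\sum_k\E_\nu\KL(\nu^k\|p_k)\le\cD(\nu)+4\theta N$. Since $p$ is a product, tensorization of entropy \cite[Chapter~4]{BLM13} gives $\KL(\nu\|p)\le\sum_k\E_\nu\KL(\nu^k\|p_k)$.
\end{proof}

For example, suppose $\gamma^i=\gamma$ and $H^i=N^{-1}\sum_{k:\,k\ne i}\phi(u^i,u^k)+f^i(u^i)$. Assume $|\phi|\le1$ and the monotonicity condition $\phi[\alpha,\alpha]\le0$ on $\cM_0$. No symmetry of $\phi$ is required. Applying monotonicity to $\sum_i\alpha_i$ gives $\theta\le1/(\gamma N)$, and clearly $\cC\le\gamma^{-2}$. For every $\gamma>0$ and $N\ge2/\gamma$, Theorem~\ref{thm:main} and Proposition~\ref{prop:nash} yield
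\[
\KL(\mu\|p)\le3400\gamma^{-2}+4\gamma^{-1}.
\]
Thus the divergence between the two $N$-player laws is bounded independently of $N$.

\section{Optimality of the Estimate}\label{sec:optimality}

Throughout this section the game is bilinear, as in \eqref{eq:bilinear}, and $\int a\,m(da)=0$. Put $\Omega=J-J^\intercal$, so that $\cG=\|\Omega\|_F^2$.

\subsection{A Lower Bound for All Joint Laws}

We test a law $\nu$ against the functions
\[
y_i=Y(u^i,h_i(u)),\qquad Y(a,h)=\frac{ae^{-ah}}{\cosh h}.
\]
The exponential factor cancels the response, as in interaction screening \cite{VMLC16}. Hence $y_i$ has mean zero under $\pi^i(\cdot\mid u^{-i})$. For $|a|\le1$ we have $|Y|\le2$, $|\partial_hY|\le4$ and $|\partial_h^2Y|\le10$. Writing $\bar y_i=\E_\nu[y_i\mid u^{-i}]$, we obtain
\begin{equation}\label{eq:ybar}
|\bar y_i|\le2\|e_i\|,\qquad \E_\nu|\bar y|^2\le8\cD(\nu).
\end{equation}
A superscript $(k)$ means that $u^k$ has been replaced by $0$ in the defining formula. The following second-moment estimate is of the kind used for pseudolikelihood in \cite{Chatterjee07}.

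\begin{lemma}\label{lem:cov}
If $\|J\|_{\op}\le K$, then for every law $\nu$ and every matrix $\Gamma$ with $N$ columns,
\[
\E_\nu|\Gamma y|^2\le8\|\Gamma\|_{\op}^2\cD(\nu)+C_K\|\Gamma\|_F^2,
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Since $y_l^{(k)}$ does not depend on $u^k$, we have $\E_\nu[(y_k-\bar y_k)y_l^{(k)}]=0$. Thus
\[
\E_\nu[\Gamma(y-\bar y)\cdot\Gamma y]=\E_\nu\operatorname{tr}(\Gamma^\intercal\Gamma M),\qquad
M_{lk}=(y_l-y_l^{(k)})(y_k-\bar y_k).
\]
By Taylor's formula,
\[
y_l-y_l^{(k)}=y_l\mathbf 1_{\{l=k\}}+\partial_hY(u^l,h_l)J_{lk}u^k+r_{lk},\qquad |r_{lk}|\le5J_{lk}^2.
\]
All absolute row and column sums of $(r_{lk})$ are at most $5K^2$, so its operator norm is at most $5K^2$. It follows that $\|M\|_{\op}\le4(2+4K+5K^2)=:C_K/2$. Therefore
\[
\E_\nu|\Gamma y|^2\le\E_\nu[\Gamma\bar y\cdot\Gamma y]+\tfrac12C_K\|\Gamma\|_F^2.
\]
Young's inequality and \eqref{eq:ybar} complete the proof.
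\end{proof}

A lower bound in terms of $\cG$ needs some nondegeneracy, because a player facing a very large field acts almost deterministically. We give one sufficient condition for summable interactions and one for evenly spread gaps.

\begin{theorem}\label{thm:lower}
Consider a bilinear game with $\int a\,m(da)=0$, $\|J\|_{\op}\le K$ and $\max_i|h^0_i|\le K$. Assume that either
\[
\text{(i)}\ \ \max_i\sum_k|J_{ik}|\le K,\qquad\text{or}\qquad
\text{(ii)}\ \ \max_{i,k}\Omega_{ik}^2\le K\cG/N^2.
\]
Then there is $c_0>0$, depending only on $K$ and $m$, such that $\cD(\nu)\ge c_0\cG$ for every law $\nu$ on $U^N$. If also $\rho=1-\theta-900s^2>0$, then
\[
c_0\cG\le\inf_\nu\cD(\nu)\le\cD(\mu)\le\frac{16\,\cG}{\rho}.
\]
\end{theorem}

\begin{proof}
Constants in this proof depend only on $K$ and $m$. We may assume $\cD=\cD(\nu)<\infty$. For $i\ne k$ set
\[
V_{ik}=y_k^{(i)}\,\frac{\cosh h_i}{\cosh h_i^{(k)}}.
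\]
This function does not depend on $u^i$, and
\[
|V_{ik}-y_k|\le C(|J_{ik}|+|J_{ki}|),\qquad y_iV_{ik}=y_i^{(k)}y_k^{(i)}e^{-J_{ik}u^iu^k}.
\]
We estimate from both sides the quantity
\[
\Sigma=\E_\nu\sum_{i\ne k}\Omega_{ik}(y_kV_{ki}-y_iV_{ik})=-2\,\E_\nu\sum_i\bar y_i\sum_{k:\,k\ne i}\Omega_{ik}V_{ik}.
\]
Rows and columns of $J$ have Euclidean norm at most $K$. The vector with entries $\sum_k\Omega_{ik}V_{ik}$ is therefore within Euclidean distance $C\sqrt\cG$ of $\Omega y$. By \eqref{eq:ybar} and Lemma~\ref{lem:cov},
\begin{equation}\label{eq:Sigma}
\Sigma\le C\big(\sqrt{\cD\cG}+\cD\big).
\end{equation}

For the lower bound, note that $aY(a,h)\ge a^2e^{-2|h|}$ and $|J_{ik}|\le K$. The mean value theorem gives
\begin{align*}
\Omega_{ik}(y_kV_{ki}-y_iV_{ik})&=\Omega_{ik}\,y_i^{(k)}y_k^{(i)}\big(e^{-J_{ki}u^iu^k}-e^{-J_{ik}u^iu^k}\big)\\
&\ge\Omega_{ik}^2(u^iu^k)^2\exp\big(-K-2|h_i^{(k)}|-2|h_k^{(i)}|\big).
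\end{align*}
Let $A_{ik}=\{|h_i^{(k)}|\le R,\ |h_k^{(i)}|\le R\}$, an event determined by $u^{-ik}$. We can choose $R=R(K)$ so that
\begin{equation}\label{eq:good}
\sum_{i\ne k}\Omega_{ik}^2\mathbf 1_{A_{ik}}(u)\ge\cG/2\qquad\text{for every }u.
\end{equation}
Under (i), take $R=2K$. Under (ii), use $|h(u)|^2\le4K^2N$. At most $4K^2N/(R-K)^2$ indices have $|h_i|>R-K$, so $A_{ik}$ fails for at most $8K^2N^2/(R-K)^2$ pairs. Each pair has weight at most $K\cG/N^2$, which gives \eqref{eq:good} for large $R$.

On $A_{ik}$, both $\pi^i$ and $\pi^k$ have second moment at least $v_0=e^{-2(R+K)}\int a^2m(da)\in(0,1]$. Conditioning first on $u^{-i}$ and then on $u^{-k}$ yields
\[
\E_\nu[(u^iu^k)^2\mathbf 1_{A_{ik}}]\ge v_0^2\,\nu(A_{ik})-\sqrt{\cE_i}-\sqrt{\cE_k}.
\]
Every row of $\Omega$ has norm at most $2K$, so $\sum_{i,k}\Omega_{ik}^2\sqrt{\cE_i}\le2K\sqrt{2\cD\cG}$. Together with \eqref{eq:good}, this shows that
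\[
\Sigma\ge e^{-K-4R}\big(\tfrac12v_0^2\cG-4K\sqrt{2\cD\cG}\big).
\]
Comparison with \eqref{eq:Sigma} gives $\cG\le C(\sqrt{\cD\cG}+\cD)$, and hence $\cD\ge c_0\cG$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Sharpness of the Spectral Threshold}

Let $U=\{-1,1\}$ with $m$ uniform, and divide $N=2n$ players into populations $I_1,I_2$ of equal size. For $\kappa\ge0$ and $\omega>0$, take $h^0=0$ and
\begin{equation}\label{eq:twopop}
J_{ik}=\frac{B_{ab}}n\quad(i\in I_a,\ k\in I_b,\ i\ne k),\qquad
B=\begin{pmatrix}\kappa&-\omega\\ \omega&\kappa\end{pmatrix}.
\end{equation}
Players coordinate within a population and play matching pennies across populations. Oscillations in such models were studied in \cite{CFT16}. Here
\[
\theta=\kappa(1-1/n),\qquad s^2\le(\kappa^2+\omega^2)/n,\qquad \cG=8\omega^2.
\]
For $\kappa<1$, Theorem~\ref{thm:main} gives $\limsup_n\cD(\mu)\le16\cG/(1-\kappa)$. The next result shows that neither the denominator nor the restriction $\kappa<1$ can be removed.

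\begin{theorem}\label{thm:sharp}
For the game \eqref{eq:twopop}, the following hold.
\begin{enumerate}
\item If $0\le\kappa\le1$, then
\[
\liminf_{n\to\infty}\inf_\nu\cD(\nu)\ge2\Big(\sqrt{(1-\kappa)^2+\omega^2}-(1-\kappa)\Big).
\]
The right side exceeds $\cG/(10(1-\kappa))$ when $\omega=1-\kappa>0$, and equals $\sqrt{\cG/2}$ when $\kappa=1$.
\item If $\kappa=\omega>1$, there is $c_0=c_0(\kappa)>0$ such that $\cD(\mu)\ge c_0N$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may depend on $\kappa$ and $\omega$. Let $z\in[-1,1]^2$ be the vector of population means, and put $F(z)=\tanh(Bz)-z$, with $\tanh$ applied to each coordinate. For binary actions $y_i=u^i-\tanh h_i$ and $|\bar y_i|=\|e_i\|$. For $i\in I_a$ we have $h_i=(Bz)_a+O(1/n)$, so
\begin{equation}\label{eq:avg}
\frac1n\sum_{i\in I_a}y_i=-F_a(z)+O(1/n).
\end{equation}
Apply Lemma~\ref{lem:cov} to the matrix with the two rows $n^{-1/2}\mathbf 1_{I_a}$. For every $\nu$, this gives
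\begin{equation}\label{eq:F}
n\,\E_\nu|F(z)|^2\le C(\cD(\nu)+1).
\end{equation}

(1) If $F(z)=0$, then $\sum_az_a\operatorname{artanh}z_a=z\cdot Bz=\kappa|z|^2$, which forces $z=0$. The derivative of $F$ at $0$ is the invertible matrix $B-I$. Hence $|z|\le C|F(z)|$ on $[-1,1]^2$.

Suppose that $\cD(\nu_n)\to D<\infty$ along a subsequence. By \eqref{eq:F}, the vectors $\xi_n=\sqrt n\,z$ are bounded in $L^2(\nu_n)$. Along a further subsequence they converge in law to a square-integrable $\xi$. Let $\psi\in C_c^\infty(\R^2;\R^2)$. Since $\xi_n^{(i)}$ does not depend on $u^i$,
\begin{align*}
\E_{\nu_n}\sum_a\sum_{i\in I_a}\frac{y_i\,\psi_a(\xi_n^{(i)})}{\sqrt n}
&=\E_{\nu_n}\sum_a\sum_{i\in I_a}\frac{\bar y_i\,\psi_a(\xi_n^{(i)})}{\sqrt n}\\
&\le\cD(\nu_n)+\tfrac12\E_{\nu_n}|\psi(\xi_n)|^2+o(1).
\end{align*}
Here we used Young's inequality and $\E_{\nu_n}|\bar y|^2=\cE\le2\cD(\nu_n)$. On the left, expand
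\[
\psi_a(\xi_n^{(i)})=\psi_a(\xi_n)-n^{-1/2}u^i\partial_a\psi_a(\xi_n)+O(1/n).
\]
Uniformly for $\xi_n$ in the support of $\psi$, we have $u^iy_i=1+o(1)$ and $-\sqrt nF(z)=(I-B)\xi_n+o(1)$. Using \eqref{eq:avg} and passing to the limit gives
\[
\E\big[(I-B)\xi\cdot\psi(\xi)-\tfrac12|\psi(\xi)|^2-\operatorname{div}\psi(\xi)\big]\le D.
\]
Because $\xi\in L^2$, a cutoff and dominated convergence extend this inequality to linear $\psi$. Put $r=\sqrt{(1-\kappa)^2+\omega^2}$ and choose $\psi(\xi)=(I-B)\xi-r\xi$. The first two terms add up to $\frac12(|(I-B)\xi|^2-r^2|\xi|^2)=0$. The third is $2(r-(1-\kappa))$, which proves (1).

(2) Again $F$ vanishes only at $0$. Indeed, $F$ commutes with rotation by a right angle, so a nonzero root could be taken with $z_1>0$ and $z_2\ge0$. Then
\[
z_2=\tanh\kappa(z_1+z_2)\ge\tanh\kappa(z_1-z_2)=z_1.
\]
This gives $z_1=\tanh\kappa(z_1-z_2)\le0$, a contradiction. By \eqref{eq:F}, it suffices to find $r_0>0$ for which $\mu(|z|>r_0)$ is bounded below as $n\to\infty$.

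Let $w=|z|^2$. A player $i\in I_a$ changes action at rate $(1-u^i\tanh h_i)/2\le1$, and $w$ then changes by $j_i=-4u^iz_a/n+4/n^2$. Consequently,
\[
Lw=2z\cdot F(z)+\frac4n+O\Big(\frac{|z|}n+\frac1{n^2}\Big),\qquad
\sum_ij_i^2\le\frac{64}n\Big(w+\frac1{n^2}\Big).
\]
Near the origin $z\cdot F(z)=(\kappa-1)w+O(w^2)$. Thus there is $r_0>0$ such that $Lw\ge(\kappa-1)w+1/n$ whenever $|z|\le r_0$ and $n$ is large.

Put $R=128\max\{1,(\kappa-1)^{-1}\}$ and $V=\log(w+R/n)$. Uniformly in $u$, we have $|j_i|/(w+R/n)=O(n^{-1/2})$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
\[
LV\ge\frac{Lw-64R^{-1}(w+n^{-2})}{w+R/n}
\]
for large $n$. On $\{|z|\le r_0\}$ the numerator is at least $\frac12((\kappa-1)w+1/n)$, so $LV\ge c_1>0$ there. Elsewhere $LV\ge-C_1$. Both constants are independent of $n$. Invariance gives $\E_\mu LV=0$, and hence $\mu(|z|>r_0)\ge c_1/(c_1+C_1)$.
\end{proof}

\section{Revision along the State Process}\label{sec:state}

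In the differential game the state moves while the players revise. This changes the responses, and it also reveals information about the actions. We show that both effects add to the defect at a bounded rate per player.

\subsection{Finite Revision Rates}

We restore the dependence on $(t,x)$ and write $\cD^{t,x}$ and $L^{t,x}$ for the defect and the revision generator. Let $\mathcal A^u$ be the generator of the state when the action profile is $u$.

\begin{assumption}\label{ass:state}
\begin{enumerate}
\item The coefficients $b(t,x,u)$ and $\sigma(t,x)$ are bounded, continuous, and uniformly Lipschitz in $x$. The matrix $\sigma$ does not depend on $u$ and has a bounded inverse.
\item Each $\ell^i(t,x,u)$ is bounded and continuous, together with $\partial_t\ell^i$, $\partial_x\ell^i$ and $\partial_x^2\ell^i$.
\item Assumption~\ref{ass:main} holds at every $(t,x)$ with the same $\rho$ and $\cR$.
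\end{enumerate}
\end{assumption}

Define
\[
M=\max_i\Big(\sup_{t,x,u}|(\partial_t+\mathcal A^u)\ell^i|+\frac12\sup_{t,x}\ \sup_{u^{-i}=w^{-i}}\big|\sigma^{-1}\big(b(t,x,u)-b(t,x,w)\big)\big|^2\Big).
\]
The second term measures the effect on the drift of changing a single action.

Actions are sampled on a grid $t_n=n\tau$. Given a revision rate $\lambda>0$, put $\eta=\lambda\tau$. The profile $u_n$ is used on $[t_n,t_{n+1})$. At time $t_{n+1}$, at most one player is selected, each with probability $\eta$. The selected player redraws its action from its response at $(t_{n+1},X_{t_{n+1}})$. Thus $u_{n+1}$ is obtained from $u_n$ through the kernel $I+\eta L^{t_{n+1},X_{t_{n+1}}}$. The initial pair $(X_0,u_0)$, the Brownian motion and the random seeds used for revision are independent. The quantity of interest is
\[
D_n=\E\,\cD^{t_n,X_{t_n}}\big(\operatorname{Law}(u_n\mid X_{t_n})\big).
\]

\begin{theorem}\label{thm:dynamic}
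Suppose Assumption~\ref{ass:state} holds, $D_0<\infty$, and $\lambda\tau\le\min\{\rho/2,1/(2N)\}$. Then, for $t_n\le T$,
\[
\frac{D_n}N\le e^{-\rho\lambda t_n}\frac{D_0}N+\frac1\rho\Big(\frac{\cR}N+\frac M\lambda\Big).
\]
\end{theorem}

\begin{proof}
Suppose $D_n<\infty$, and let
\[
D_n'=\E\,\cD^{t_{n+1},X_{t_{n+1}}}\big(\operatorname{Law}(u_n\mid X_{t_{n+1}})\big)
\]
be the defect just before the next revision. We claim that
\begin{equation}\label{eq:leak}
D_n'\le D_n+\tau NM.
\end{equation}
Fix $i$ and write $u=u_n$. For a random element $Z$, put
\[
\mathcal I(Z)=\E\,\KL\big(\operatorname{Law}(u^i\mid u^{-i},Z)\,\|\,m\big).
\]
The $i$th terms of $D_n$ and $D_n'$ are
\[
\mathcal I(X_{t_n})-\E\,\ell^i(t_n,X_{t_n},u)\qquad\text{and}\qquad
\mathcal I(X_{t_{n+1}})-\E\,\ell^i(t_{n+1},X_{t_{n+1}},u).
\]
By It\^o's formula, the two expectations of $\ell^i$ differ by at most $\tau\sup|(\partial_t+\mathcal A^u)\ell^i|$.

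Let $\mathbf X$ be the state path on $[t_n,t_{n+1}]$, and let $\mathbb Q_{x,w}$ be its law when it starts at $x$ and the profile is $w$. Convexity and the chain rule give
\[
\mathcal I(X_{t_{n+1}})\le\mathcal I(\mathbf X)=\mathcal I(X_{t_n})+\E\,\KL\big(\mathbb Q_{X_{t_n},u}\,\|\,\operatorname{Law}(\mathbf X\mid X_{t_n},u^{-i})\big).
\]
The last term is the conditional mutual information of $u^i$ and $\mathbf X$ given $(X_{t_n},u^{-i})$. The second measure in it is a mixture of the laws $\mathbb Q_{X_{t_n},w}$ with $w^{-i}=u^{-i}$. By convexity and Girsanov's theorem, this term is at most
\[
\sup_x\sup_{u^{-i}=w^{-i}}\KL(\mathbb Q_{x,u}\|\mathbb Q_{x,w})\le\frac\tau2\sup_{t,x}\ \sup_{u^{-i}=w^{-i}}\big|\sigma^{-1}\big(b(t,x,u)-b(t,x,w)\big)\big|^2.
\]
Summing over $i$ proves \eqref{eq:leak}.

Now apply \eqref{eq:step} conditionally on $X_{t_{n+1}}$. Since $\tau=\eta/\lambda$,
\[
D_{n+1}\le(1-\rho\eta)D_n'+\eta\cR\le(1-\rho\eta)D_n+\eta(\cR+NM/\lambda).
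\]
Iteration and $(1-\rho\eta)^n\le e^{-\rho\lambda t_n}$ finish the proof.
\end{proof}

For compatible responses satisfying case (a), we may take $\cR=0$. After the initial transient, the players then implement the time-local conditional equilibrium with defect at most $M/(\rho\lambda)$ per player.

\subsection{Network Games}

We finish with a class for which all constants are independent of $N$. Let $U=[-1,1]$ with normalized Lebesgue measure, and let $A$ be a real $N\times N$ matrix with zero diagonal and $\|A\|_{\op}\le1$. No symmetry or sign condition is imposed on $A$. The states satisfy
\[
dX^i_t=\mathsf b(X^i_t,u^i_t,z^i_t)\,dt+dW^i_t,\qquad z_t=Au_t.
\]
Player $i$ has rewards $\mathsf f(x^i,u^i)$ and $\mathsf g(x^i)$, discount rate $\beta\ge0$ and exploration weight $\gamma$. We assume that $\mathsf b,\mathsf f,\mathsf g$ are smooth and bounded, with bounded derivatives of every order.

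\begin{corollary}\label{cor:network}
There are constants $\gamma_0$ and $C$, depending only on $\mathsf b,\mathsf f,\mathsf g,\beta,T$, with the following property. Suppose $\gamma\ge\gamma_0$ and $\lambda\tau\le1/(2N)$. Let $X_0$ be deterministic and let the initial actions be independent and uniform. Then revision with the frozen Gibbs responses satisfies, for $t_n\le T$,
\[
\frac{D_n}N\le C\Big(e^{-\lambda t_n/2}+\frac{\sup_{t,x}\cG}{N}+\frac1\lambda\Big),\qquad
\sup_{t,x}\cG\le\frac{C\|A\|_F^2}{\gamma^2}.
\]
\end{corollary}

\begin{proof}
Take $\gamma\ge1$. Since $A_{ii}=0$, freezing $u^{-i}$ freezes $z^i$. Hence $v^i(t,x;u^{-i})=v(t,x^i,z^i)$, where $v(T,y,z)=\mathsf g(y)$ and
\begin{gather*}
\partial_tv+\tfrac12\partial_y^2v-\beta v+\mathsf H(y,z,\partial_yv)=0,\\
\mathsf H(y,z,p)=\gamma\log\int_Ue^{(\mathsf b(y,a,z)p+\mathsf f(y,a))/\gamma}\,m(da).
\end{gather*}
Uniformly in $\gamma\ge1$, we have $|\mathsf H|\le C(1+|p|)$ and $|\partial_p\mathsf H|\le C$, and each derivative of $\mathsf H$ is bounded for bounded $p$. Duhamel's formula, the heat estimate $\|\partial_ye^{t\partial_y^2/2}\psi\|_\infty\le t^{-1/2}\|\psi\|_\infty$ and Gronwall's inequality give a solution with $v$ and $\partial_yv$ bounded.

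A derivative $w$ of $v$ of order $j$ in $(y,z)$ solves a linear equation with drift $\partial_p\mathsf H$. The source of that equation involves only derivatives of $\partial_yv$ of order less than $j$. The same estimates therefore bound $w$ and $\partial_yw$, by induction on $j$, and the equation bounds their time derivatives. Thus
\[
\mathsf h(t,y,a,z)=\mathsf b(y,a,z)\,\partial_yv(t,y,z)+\mathsf f(y,a)
\]
is bounded, as are $\partial_t\mathsf h$ and its first two derivatives in $(y,z)$, uniformly in $\gamma\ge1$. Up to a term independent of $u^k$, we have $H^k=\mathsf h(t,x^k,u^k,z^k)$.

Let $\alpha_1,\ldots,\alpha_N\in\cM_0$. Taylor's formula in $z$ gives
\[
\gamma\,\ell^k_{ik}(u)[\alpha_i,\alpha_k]=A_{ki}\Big(\int\partial_z\mathsf h(t,x^k,a,z^k)\,\alpha_k(da)\Big)\Big(\int a\,\alpha_i(da)\Big)+O\big(A_{ki}^2\|\alpha_i\|\|\alpha_k\|\big).
\]
The matrix $(A_{ki}^2)$ has row and column sums at most one, and hence operator norm at most one. It follows that
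\[
\theta\le\frac C\gamma,\qquad c_{ik}\le\frac C\gamma(|A_{ik}|+|A_{ki}|),\qquad s\le\frac C\gamma,\qquad \cG\le\frac{C\|A\|_F^2}{\gamma^2}.
\]
For $\gamma\ge\gamma_0$, Assumption~\ref{ass:main}(a) therefore holds with $\rho=1/2$ and $\cR=16\sup_{t,x}\cG$.

The function $\ell^i$ depends on $x$ only through $x^i$, so $|(\partial_t+\mathcal A^u)\ell^i|\le C$. Changing $u^i$ changes the drift by a vector of squared length at most $C(1+\sum_kA_{ki}^2)\le2C$. Thus $M$ is bounded independently of $N$. Finally, $D_0\le\sum_i\|\ell^i\|_\infty\le CN$ and $1/(2N)\le\rho/2$. Theorem~\ref{thm:dynamic} applies.
\end{proof}

If $|A_{ik}|\le1/N$, the defect per player after the transient is $O(1/N+1/\lambda)$. The corollary also covers signed networks with $\|A\|_{\op}\le1$ whose absolute row sums are of order $\sqrt N$. For these it gives $O(\gamma^{-2}+1/\lambda)$, with the same $\gamma_0$.

\section{Concluding Remarks}\label{sec:concluding}

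Exact time-local conditional equilibria require a potential structure. Under Assumption~\ref{ass:main}(a), approximate ones exist with defect controlled by the squared compatibility gaps, and the players reach them using only their own responses. In the bilinear classes of Theorem~\ref{thm:lower}, this has the same order as the best defect of any joint law. The threshold $\theta=1$ is sharp in the limit $s\to0$.

The results concern the conditional laws of play for a given assessment. They do not produce a Nash equilibrium in continuation policies, and they do not make the frozen assessment self-consistent. The dynamic estimate is restricted to uncontrolled volatility, because its proof compares path laws by Girsanov's theorem. We have not determined the optimal trade-off between $\theta$ and $s$. Finally, a small defect does not by itself imply closeness to $\mu$ in total variation. We do not know whether Assumption~\ref{ass:main}(a) implies rapid mixing when the antisymmetric part has large operator norm.

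\begin{thebibliography}{99}

\bibitem{AJKPV23} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466, 2023.

\bibitem{AG98} B. C. Arnold and D. V. Gokhale. Distributions most nearly compatible with given families of conditional distributions. \emph{Test}, 7:377--390, 1998.

\bibitem{AP89} B. C. Arnold and S. J. Press. Compatible conditional distributions. \emph{Journal of the American Statistical Association}, 84:152--156, 1989.

\bibitem{Blume93} L. E. Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424, 1993.

\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{COP13} O. Candogan, A. Ozdaglar, and P. A. Parrilo. Dynamics in near-potential games. \emph{Games and Economic Behavior}, 82:66--90, 2013.

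\bibitem{CDP09} P. Caputo, P. Dai Pra, and G. Posta. Convex entropy decay via the Bochner--Bakry--Emery approach. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 45:734--753, 2009.

\bibitem{CMT15} P. Caputo, G. Menz, and P. Tetali. Approximate tensorization of entropy at high temperature. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 24:691--716, 2015.

\bibitem{Chatterjee07} S. Chatterjee. Estimation in spin glasses: a first step. \emph{Annals of Statistics}, 35:1931--1946, 2007.

\bibitem{CFT16} F. Collet, M. Formentin, and D. Tovazzi. Rhythmic behavior in a two-population mean-field Ising model. \emph{Physical Review E}, 94:042139, 2016.

\bibitem{EKZ22} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probability Theory and Related Fields}, 182:1035--1051, 2022.

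\bibitem{HCMRK00} D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. \emph{Journal of Machine Learning Research}, 1:49--75, 2000.

\bibitem{HS07} J. Hofbauer and W. H. Sandholm. Evolution in games with randomly disturbed payoffs. \emph{Journal of Economic Theory}, 132:47--69, 2007.

\bibitem{JZ23} Y. Jia and X. Y. Zhou. $q$-Learning in continuous time. \emph{Journal of Machine Learning Research}, 24(161):1--61, 2023.

\bibitem{Liu26} J. Liu. Continuous-time reinforcement learning for $N$-player stochastic differential games with exploratory policies. arXiv:2607.19928, 2026.

\bibitem{MP95} R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 10:6--38, 1995.

\bibitem{MiS25} D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.

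\bibitem{MS96} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{TA21} K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. Preprint, 2021.

\bibitem{VMLC16} M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{WZZ20} H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198):1--34, 2020.

\bibitem{Wang26} S. Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

\end{thebibliography}

\end{document}
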